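\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\title{Gauss--Newton Accuracy from Cost and Degree:\\
A Dimension-Free Law for Random Ridge Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine in how many directions the Gauss--Newton matrix can
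misrepresent the Hessian of a ridge-regularized least-squares problem.
Let the prediction map be any polynomial of degree $k$, and let the ridge
center be standard Gaussian. With high probability, at every stationary
point and for every ridge weight $\lambda$, the approximation is accurate
outside $O(1+k^2Q/\lambda)$ directions, where $Q$ is the cost of the point.
The bound does not involve the number of parameters or outputs. It needs
no assumption on Jacobian rank, coefficients, or curvature, and its order
is optimal. Further versions cover nonstationary points, all convex losses
simultaneously, and two-layer networks with analytic activations on
arbitrary bounded data. The main tool is a Bernstein inequality that holds
on a whole ball around a Gaussian point. Up to distance $c\sqrt m/k$, the
derivative of a polynomial map is a matrix of rank at most $m$ plus a
remainder whose Frobenius norm is at most $Ck$ times the norm of the map's
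value.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Gauss--Newton matrix is the usual substitute for the Hessian in
nonlinear least squares~\cite{eriksson} and in second-order training of
neural networks~\cite{martens}. The usual justification is that the omitted
term is proportional to the residual. For an overparameterized model this
argument is incomplete. Most directions lie in the kernel of the Jacobian,
where the omitted term competes only with the ridge.

Rhee and Byun~\cite{rb} asked whether low cost makes the approximation
accurate. They showed that a low-cost set can contain both accurate
minimizers and a point with an indefinite Hessian. Their accuracy
certificate uses rank and derivative bounds that keep the Jacobian nearly
constant on that set. We ask what cost implies when no such bounds hold.

For a prediction map $G:\R^p\to\R^n$, labels $Y$, center $d$, and
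$\lambda>0$, put
\begin{equation}\label{eq:objective}
 Q(\theta)=\tfrac12\norm{G(\theta)-Y}^2+\tfrac\lambda2\norm{\theta-d}^2,
 \qquad P=DG(\theta)^TDG(\theta)+\lambda I,
\end{equation}
and $H=\nabla^2Q(\theta)$. Let $\rho_1\ge\dots\ge\rho_p$ be the singular
values of $P^{-1/2}(H-P)P^{-1/2}$. The worst relative error $\rho_1$ is the
quantity studied in~\cite{rb}. We use the whole error spectrum through
\begin{equation}\label{eq:D}
 \cD(\theta)=\sum_{i=1}^p\min\{1,\rho_i^2\}.
\end{equation}
For $0<\varepsilon\le1$, at most $\cD/\varepsilon^2$ of the errors reach
$\varepsilon$. We take the center to be Gaussian. This is the setting of
weight decay toward a random initialization, of anchored
ensembles~\cite{pearce}, and of randomized maximum likelihood~\cite{oliver}.

\begin{enumerate}
\item \textbf{Cost controls the error spectrum.}
Theorem~\ref{thm:main} is the main result. Let $G$ be any polynomial map of
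degree $k$, and let $d\sim N(0,I)$. For $t\ge1$, with probability at least
$1-e^{-t}$, every stationary point at every ridge weight satisfies
\[
 \cD(\theta)\le C\bigl(t+k^2Q(\theta)/\lambda\bigr).
\]
The constant is absolute. A gradient term extends the bound to all points.
At the price of an additive term $Cn$, one event covers all labels and all
convex losses. Proposition~\ref{prop:sharp} shows that the dependence on
cost, degree, gradient, and $n$ is optimal.

\item \textbf{A uniform Bernstein inequality.}
Theorem~\ref{thm:bernstein} bounds the derivative of a polynomial map by
its value, up to a term of low rank. It holds at every point of a large
ball around $d$, including points chosen after seeing $d$. In particular,
every polynomial loss has a Hessian made of outliers and a small bulk. The
number of outliers is controlled by the distance from initialization, and
the bulk by the gradient norm.

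\item \textbf{Networks with analytic activations.}
Theorem~\ref{thm:networks} extends the bound, with logarithmic losses, to
two-layer networks with activations such as $\tanh$ and GELU. It places no
condition on the width or on the tangent kernel. Deeper networks are covered
at points with bounded preactivations.
\end{enumerate}

Earlier derivative bounds for arbitrary polynomials hold at the Gaussian
point itself~\cite{kane2013,km}. Earlier Hessian bounds on balls use the
width and architecture of a network~\cite{lzb}. To our knowledge, the
present bounds are the first that are uniform on a ball, independent of
dimension, and valid for every model of a given degree.

Section~\ref{sec:main} states the main theorem, and
Section~\ref{sec:bernstein} derives it from the Bernstein inequality.
Examples, comparisons, and networks follow. The remaining proofs are in
Appendices A--C.

\section{Objective and error spectrum}\label{sec:setup}
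We also allow the squared loss in~\eqref{eq:objective} to be replaced by
$\ell(G(\theta))$, with $\ell:\R^n\to\R$ convex and $C^2$. Put
$J=DG(\theta)$, $r=\nabla\ell(G(\theta))$, and $b=\nabla Q(\theta)$. Then
$P=J^T(\nabla^2\ell)J+\lambda I$ is the generalized Gauss--Newton matrix, and
\begin{equation}\label{eq:identities}
 E:=H-P=\sum_ir_i\nabla^2G_i(\theta),\qquad J^Tr=b-\lambda(\theta-d).
\end{equation}
The loss is the squared loss unless we say otherwise.

Write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of a
matrix, extended by zeros. Its \emph{soft rank} is
\[
 \soft(M)=\sum_i\min\{1,\sigma_i(M)^2\}
 =\min_L\bigl\{\rank L+\norm{M-L}_F^2\bigr\}.
\]
The equality follows from the Eckart--Young theorem. The two expressions give
\begin{equation}\label{eq:soft}
 \soft(M^TM)\le\soft(M),\qquad
 \soft(M_1+M_2)\le2\soft(M_1)+2\soft(M_2).
\end{equation}
Since $P\succeq\lambda I$, we have $\rho_i\le\sigma_i(E)/\lambda$. Hence
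\begin{equation}\label{eq:Dsoft}
 \cD(\theta)\le\soft(E/\lambda).
\end{equation}
Degree always means total degree in the parameters. The letters $c,C$
denote positive constants that may change between lines. They are absolute
unless a dependence is stated.

\section{A dimension-free accuracy law}\label{sec:main}
The map is fixed before the center is drawn. The ridge weight and the point
may be chosen afterward.

\begin{theorem}[Accuracy law]\label{thm:main}
Let $G:\R^p\to\R^n$ be a polynomial map of degree at most $k$, where
$k\ge1$. Let $d\sim N(d_0,\tau^2I)$ with $\tau>0$, and let $t\ge1$.
\begin{enumerate}
\item Fix $Y$. With probability at least $1-e^{-t}$, for all $\lambda>0$
and all $\theta\in\R^p$,
\begin{equation}\label{eq:main1}
 \boxed{\cD(\theta)\le Ct+\frac{Ck^2}{\tau^2}
 \left(\frac{Q(\theta)}\lambda+\frac{\norm{\nabla Q(\theta)}^2}{\lambda^2}\right)}.
\end{equation}
\item With probability at least $1-e^{-t}$, for all convex $C^2$ losses,
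all $\lambda>0$, and all $\theta\in\R^p$,
\begin{equation}\label{eq:main2}
 \cD(\theta)\le C(n+t)+\frac{Ck^2}{\tau^2}
 \left(\norm{\theta-d}^2+\frac{\norm{\nabla Q(\theta)}^2}{\lambda^2}\right).
\end{equation}
In particular, the labels may depend on $d$.
\end{enumerate}
\end{theorem}

Consider a stationary point with $Q\le\lambda\tau^2R^2/2$, on the event in
part 1. For each $0<\varepsilon\le1$, there is a subspace of codimension at
most $C(t+k^2R^2)/\varepsilon^2$ on which
\[
 (1-\varepsilon)h^TPh\le h^THh\le(1+\varepsilon)h^TPh.
\]
Moreover, $H$ has at most $C(t+k^2R^2)$ nonpositive eigenvalues. These
statements apply to minimizers and saddles alike, also where $J$ loses rank.
They cover matrix and tensor factorizations, deep linear networks, linear
attention, and networks with polynomial activations, on any data.

For data generated by the model, the cost need not be assumed small.

\begin{corollary}[Well-specified data]\label{cor:bayes}
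Let $G$ be as above and fix $\lambda>0$. Let
$\theta_\star,d\sim N(d_0,\tau^2I)$ and $\xi\sim N(0,I_n)$ be independent.
Put $Y=G(\theta_\star)+\tau\sqrt\lambda\,\xi$, and let $\Sigma$ be the
covariance of $G(\theta_\star)$. Then
\[
 \E\max_{\theta\in\arg\min Q}\cD(\theta)
 \le Ck^2\left(n+\log\det\Bigl(I+\frac\Sigma{\lambda\tau^2}\Bigr)\right).
\]
\end{corollary}

\begin{proof}
Translate and rescale so that $d_0=0$ and $\tau=1$. Let $\gamma$ be the law
of $d$. Given $Y$, put $V=\norm{G-Y}^2/(2\lambda)$ and let $\pi$ be the
probability measure proportional to $e^{-V}\gamma$. Talagrand's
inequality~\cite{talagrand} couples $\theta\sim\pi$ with $d$ so that
$\E\norm{\theta-d}^2/2\le\mathrm{KL}(\pi\|\gamma)$. As in~\cite{bg}, it
follows that
\[
 \E_d\min Q/\lambda\le\int V\,d\pi+\mathrm{KL}(\pi\|\gamma)
 =-\log\int e^{-V}d\gamma.
\]
The last integral is $(2\pi\lambda)^{n/2}$ times the density of the labels
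at $Y$. The labels have covariance $\Sigma+\lambda I$, and Gaussians
maximize entropy at given covariance. Therefore
$\E\min Q/\lambda\le n/2+\frac12\log\det(I+\Sigma/\lambda)$.
Apply~\eqref{eq:main1} conditionally on $Y$ and integrate over $t$.
\end{proof}

At fixed degree and signal-to-noise ratio, the mean of $\min\{1,\rho_i^2\}$
over all directions is therefore $O(n/p)$ at global minimizers, whatever
the architecture.

\section{A uniform Bernstein inequality}\label{sec:bernstein}
By~\eqref{eq:identities}, the correction $E$ is the derivative of the
polynomial map $x\mapsto DG(x)^Tr$ at $\theta$. At a stationary point this
map has the small value $\lambda(d-\theta)$. We therefore need to bound a
derivative by a value.

No such bound can hold in every direction. The map
$F(\theta)=(\theta_1,\dots,\theta_m)$ vanishes at distance about $\sqrt m$
from a standard Gaussian point, and its derivative has rank $m$. The next
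theorem shows that an exception of low rank is the only one.

\begin{theorem}[Bernstein inequality up to low rank]\label{thm:bernstein}
Let $\mathcal F$ be a linear space of polynomial maps $\R^p\to\R^{p'}$ of
degree at most $k$, with $\dim\mathcal F\le n$ and $k,n\ge1$. Let
$d\sim N(d_0,\tau^2I)$ and $t\ge1$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:bernstein}
 \sum_{i>m}\sigma_i\bigl(DF(\theta)\bigr)^2
 \le\frac{Ck^2}{\tau^2}\norm{F(\theta)}^2
\end{equation}
for every $F\in\mathcal F$, every $\theta\in\R^p$, and every integer
$m\ge C(n+t+k^2\norm{\theta-d}^2/\tau^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:bernstein}. Its idea is as follows. A
random sketch reduces the target dimension to order $m$.
If~\eqref{eq:bernstein} fails, then $F$ is small at a point near $d$, and
$DF$ sends a short vector $v$ to a typical long vector $\xi$. Thus the
complex graph of $(w,v)\mapsto(F(w),DF(w)v)$ passes near $(d,0,0,\xi)$.
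A complex variety has substantial Gaussian mass around every nearby point.
On the other hand, B\'ezout's theorem and a determinant inequality show that
this mass is exponentially small on average over $d$ and $\xi$. The
determinant inequality uses the fact that $DF$ occurs twice in the
differential of the graph.

Taking the least allowed $m$ gives, on the same event,
\begin{equation}\label{eq:softbernstein}
 \soft\bigl(\tau DF(\theta)\bigr)
 \le C\left(n+t+k^2\norm{\theta-d}^2/\tau^2+k^2\norm{F(\theta)}^2\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 2, let $\mathcal F$ be spanned by $\nabla G_1,\dots,\nabla G_n$.
Given the loss, $\lambda$, and $\theta$, freeze $r$ and take
$F=\sum_ir_i\nabla G_i/(\lambda\tau)$. Then $\tau DF(\theta)=E/\lambda$ and
$\tau F(\theta)=b/\lambda-(\theta-d)$. Now use~\eqref{eq:Dsoft}
and~\eqref{eq:softbernstein}.

For part 1, let $g=\norm{G-Y}^2/2$, which has degree at most $2k$. Since
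$E=\nabla^2g-J^TJ$, inequalities~\eqref{eq:soft} and~\eqref{eq:Dsoft} give
\[
 \cD(\theta)\le2\soft(\nabla^2g/\lambda)+2\soft(J/\sqrt\lambda).
\]
Apply Theorem~\ref{thm:bernstein}, with $t+1$ in place of $t$, to the line
spanned by $\nabla g$ and to the line spanned by $G-Y$.
In~\eqref{eq:softbernstein} take $F=\nabla g/(\lambda\tau)$ and
$F=(G-Y)/(\tau\sqrt\lambda)$, respectively. Finally,
$\nabla g=b-\lambda(\theta-d)$ and
$\norm{\theta-d}^2+\norm{G-Y}^2/\lambda=2Q/\lambda$.
\end{proof}

The inequality also applies without a ridge, with $d$ as the initialization.

\begin{corollary}[Outliers and bulk]\label{cor:bulk}
Let $f:\R^p\to\R$ be a polynomial of degree at most $k$, and let $d,t$ be as
above. With probability at least $1-e^{-t}$, for every $\theta$ and every
integer $m\ge C(t+k^2\norm{\theta-d}^2/\tau^2)$,
\[
 \sigma_{2m}\bigl(\nabla^2f(\theta)\bigr)
 \le\frac{Ck}{\tau\sqrt m}\norm{\nabla f(\theta)}.
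\]
\end{corollary}

\begin{proof}
Take $F=\nabla f$ and use $m\sigma_{2m}^2\le\sum_{i>m}\sigma_i^2$.
\end{proof}

Here $f$ may be a model output or an empirical or population squared loss.
The estimate holds along every training trajectory at once.

\section{Sharpness examples}\label{sec:sharp}
The first example is the overparameterized sphere. It shows that the
indefinite points found by Rhee and Byun can be inaccurate in all but one
direction.

\begin{proposition}[Each term is needed]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Let $p\ge2$, $G(\theta)=\norm\theta^2$, $0<\norm d<\sqrt Y$, and
$R=\sqrt Y-\norm d$. As $\lambda\downarrow0$, global minimizers $z_\lambda$
and suitable points $x_\lambda$ both have $2Q/\lambda\to R^2$, while
\[
 \cD(z_\lambda)\to\frac{(p-1)R^2}Y,\qquad \cD(x_\lambda)\ge p-1,\qquad
 \frac{\norm{\nabla Q(x_\lambda)}}\lambda\to2\sqrt Y-R.
\]
The Hessian at $x_\lambda$ has $p-1$ negative eigenvalues.
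\item Let $k\ge2$, $p\ge k^2$, and $d\sim N(0,I)$. There are a scalar
polynomial $G$ of degree at most $k$ and a fixed label with the following
property. With probability at least $1/6$, for every $0<\lambda\le1$, every
global minimizer has $k^2Q/\lambda\le Cp$ and $\cD\ge p-2$.
\item For $n\ge2$ there is a quadratic map with $n$ outputs such that, for
every $d$, some label makes $d$ stationary with $\cD(d)=n-1$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:sharp} gives the calculations. In part 1, let
$d\sim N(0,I)$ and $\sqrt Y=\sqrt p+R_0$ with $4\le R_0\le\sqrt p$. Since
$\E(\norm d-\sqrt p)^2\le2$, we have $|R-R_0|\le2$ with probability at least
$1/2$. Then both sides of~\eqref{eq:main1}, with $t=1$, have order $R_0^2$
at $z_\lambda$ and order $p$ at $x_\lambda$. Part 2 shows that $k^2$ is the
correct factor. Part 3 shows that~\eqref{eq:main2} needs the term $n$.

The center must be random. With $\norm d=\sqrt Y/2$, part 1 gives
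$\cD(z_\lambda)\to(p-1)/4$, although $R^2=Y/4$ can be arbitrarily small.

\section{Relation to pointwise and tube estimates}\label{sec:relation}
Building on an inequality of Kane~\cite{kane2013}, Kelley and
Meka~\cite[Lemma 1.6]{km} prove that derivatives of a polynomial grow slowly
at a standard Gaussian point. For degree $k$, their result includes
\[
 \norm{\nabla^2f(d)}_F\le O(k^3/\delta)\norm{\nabla f(d)}
 \quad\text{with probability }1-\delta.
\]
Local hyperconcentration~\cite{ost} is a related phenomenon. This is the
closest antecedent of Theorem~\ref{thm:bernstein}. It does not reach a
minimizer, whose location depends on $d$. A net of the ball has
exponentially many points in $p$, and the inequality is false on the ball
unless a term of low rank is removed.

Lotz~\cite{lotz} and Basu and Lerario~\cite{bl} bound the probability that a
random point is close to a real algebraic set. Their estimates depend on the
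ambient dimension. More importantly, our event concerns approximate zeros,
which need not be close to exact ones. For example,
$F(x,y)=(x-1,\,y+Lx^2)$ has $\norm{F(0)}=1$ and $DF(0)=I$, but its only zero
is $(1,-L)$. The auxiliary variables $v$ and $\xi$ in our proof deal with
this difficulty. Kosov and Zhukova~\cite{kz} obtain dimension-free
small-ball bounds for polynomial maps. Their constants depend on the target
dimension and on a nondegeneracy parameter, and their map is evaluated at
the random point itself.

\section{Networks with analytic activations}\label{sec:networks}
The constants above do not depend on coefficients, and the degree enters
polynomially. This permits polynomial approximation at little cost.

Let $\varphi$ be real on $\R$ and holomorphic near the strip
$|\operatorname{Im}z|\le1$, with $|\varphi(z)|\le C_\varphi(1+|z|)$ there.
Examples are $\tanh$, the logistic function, softplus, SiLU, and GELU.
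A \emph{circuit} is an acyclic graph whose input nodes hold constants or
coordinates of $\theta$. Each other node adds its parents, multiplies two
parents, or applies $\varphi$ to one parent.

\begin{theorem}[Analytic networks]\label{thm:networks}
Let $d\sim N(0,I)$, and fix $0<\lambda\le1$ and $R\ge1$.
\begin{enumerate}
\item Let $G_i(\theta)=c_0\sum_ja_j\varphi(w_j^Tx_i)$, where
$\theta=(a_j,w_j)_j$, $0<c_0\le1$, and $\norm{x_i}\le1$. With probability at
least $1-1/p$, for all labels, every stationary point with
$Q\le\lambda R^2/2$ satisfies
\[
 \cD(\theta)\le C\bigl(n+R^2\log^3(2npR/\lambda)\bigr).
\]
Here $C$ depends only on $\varphi$.
\item Let $G$ be computed by a circuit with at most $S$ nodes, where
$S\ge\max\{2,n,p\}$, and with at most $\nu$ activations on any path. Fix
$1\le K\le S$ and $t\ge1$. With probability at least $1-e^{-t}$, for all
labels,
\[
 \cD(\theta)\le C\bigl(n+t+R^2(K\log(S/\lambda))^{2\nu}\bigr)
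\]
at every stationary point with $Q\le\lambda R^2/2$ whose node values lie in
$[-S,S]$ and whose activation inputs lie in $[-K,K]$. Here $C$ depends only
on $\varphi$ and the depth.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:networks}. Part 1 includes both the
tangent-kernel and the mean-field output scaling. Individual neurons may
move far from their initial values.

\section{Related work and scope}\label{sec:related}
The question, the relative error, and the use of gradients of order
$\lambda$ come from Rhee and Byun~\cite{rb}. They bound $\rho_1$ when the
second derivative times the radius of the low-cost set is small compared
with $\sigma_n(J)$. Kharel et al.~\cite{kharel} use the condition
$\norm E<\lambda$. Such hypotheses control every direction.
Theorem~\ref{thm:main} removes them and bounds the number of directions that
can then be lost.

Liu, Zhu, and Belkin~\cite{lzb} show that wide networks with a linear output
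layer have a small Hessian, relative to the gradient, on balls around
initialization. They also show that a bottleneck or a nonlinear output layer
can destroy this property. By Corollary~\ref{cor:bulk}, for polynomial
models any such failure is confined to a number of directions independent of
$p$. Hessian spectra with outliers and a small bulk were observed by Sagun
et al.~\cite{sagun}. Singh, Bachmann, and Hofmann~\cite{sbh} derive Hessian
rank formulas from the structure of deep linear networks.

Our proof uses several known ideas. The lower bound on Gaussian mass is a
form of Lelong's monotonicity; see Klartag~\cite{klartag} for this bound and
a stronger one. Our slices are complex, higher-dimensional versions of the
random circles of Kane~\cite{kane2011}. The inverse Wishart estimate is
familiar from randomized low-rank approximation~\cite{hmt}.

The results leave $\rho_1$ uncontrolled, and the exceptional directions may
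include the row space of $J$. They are informative only when
$k^2\norm{\theta-d}^2$ is small compared with $p\tau^2$. The constants given
by the proof are very large. We make no claim about weight decay toward a
deterministic point, about ReLU networks, or about convergence of an
iteration.

\section{Conclusion}
With a Gaussian ridge center, low cost does make Gauss--Newton curvature
accurate at stationary points, apart from a number of directions of order
$k^2Q/(\lambda\tau^2)$. This order is attained, and it does not grow with
the number of parameters or outputs. A low-cost point can be inaccurate in
many more directions only if its gradient is large compared with the ridge.
The cause is a general property of polynomial maps near a Gaussian point:
outside a subspace of small dimension, their values control their
derivatives.

\clearpage
\appendix
\section{Proof of the Bernstein inequality}\label{app:bernstein}
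After translation and rescaling, $d\sim N(0,I_p)$. Real polynomials are
extended to complex arguments. A star denotes the conjugate transpose. A
standard complex Gaussian in $\C^p$ has density $\pi^{-p}e^{-\norm z^2}$.
The real Jacobian of a complex linear map $M$ is $\det(M^*M)$.

\subsection{Gaussian mass of a complex variety}
We use three classical facts. Let $\Gamma\subset\C^M$ be a smooth closed
algebraic variety of pure dimension $D$. Its degree is the number of its
intersections with a generic affine subspace of codimension $D$.
\begin{itemize}
\item For $x_0\in\Gamma$ and $f$ entire,
$\int_{\Gamma\cap B(x_0,r)}|f|^2\ge|f(x_0)|^2\pi^Dr^{2D}/D!$. This is the
mean value inequality on minimal submanifolds~\cite[Chapter 1]{cm}.
\item The volume of $\Gamma\cap B(0,r)$ is at most
$(\deg\Gamma)\pi^Dr^{2D}/D!$; see~\cite[Chapter 3]{chirka}.
\item Take $n_1+n_2$ equations on $\C^{n_1}\times\C^{n_2}$, of degrees at
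most $(k_i,l_i)$ in the two groups of variables. Their number of isolated
solutions is at most the coefficient of $x^{n_1}y^{n_2}$ in
$\prod_i(k_ix+l_iy)$. This is the bihomogeneous B\'ezout bound~\cite{ms}.
\end{itemize}

\begin{lemma}[Gaussian mass]\label{lem:mass}
For every $x\in\C^M$,
\[
 e^{-\dist(x,\Gamma)^2}\le\pi^{-D}\int_\Gamma e^{-\norm{z-x}^2}dz
 \le\deg\Gamma.
\]
\end{lemma}

\begin{proof}
Integrate the first two facts against $2re^{-r^2}dr$. For the lower bound,
take $x_0$ nearest to $x$ and $f(z)=\exp((x-x_0)^*(z-x_0))$, so that
$e^{-\norm{z-x}^2}=e^{-\norm{x-x_0}^2}|f(z)|^2e^{-\norm{z-x_0}^2}$.
For the upper bound, translate $x$ to the origin.
\end{proof}

\subsection{Average mass around a real Gaussian point}
\begin{lemma}[Slicing]\label{lem:slice}
Let $\Psi(w,y)$ be a polynomial map $\C^p\times\C^q\to\C^N$ of degree at
most $k$ in $w$ and at most two in $y$. Let $\beta,\kappa>0$. Take $\eta$
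uniform on $[\beta,2\beta]$ and $\zeta$ standard complex Gaussian, with
$d,\eta,\zeta$ independent. Put
\[
 s=2(\beta^2+\eta^2),\qquad w=d+\sqrt s\,\zeta,\qquad
 X=D_w\Psi,\qquad V=D_y\Psi.
\]
Then
\begin{equation}\label{eq:slice}
 \E\int_{\C^q}\pi^{-q}e^{-\norm y^2-\norm\Psi^2}
 \det(I+\kappa XX^*+VV^*)\,dy
 \le10\left(2+\frac{\kappa(k+2)}{2\beta}\right)^N.
\end{equation}
\end{lemma}

\begin{proof}
Define functions of $(w,y)$ by
\[
 K=X^*(I+VV^*)^{-1}X,\qquad
 \omega=\pi^{-q}e^{-\norm y^2-\norm\Psi^2}\det(I+VV^*).
\]
Let $e_j(K)$ be the $j$th elementary symmetric function of the eigenvalues
of $K$, and let $I_j(\eta)=\E[\int\omega\,e_j(K)\,dy\mid\eta]$. The left
side of~\eqref{eq:slice} equals $\sum_{j=0}^N\kappa^j\E I_j(\eta)$. By the
binomial theorem, it suffices to prove
\begin{equation}\label{eq:Ij}
 \E I_j(\eta)\le\frac{5\Delta_j}{(2\beta)^j},\qquad
 \Delta_j=2\binom Nj(k+2)^j2^{N-j}.
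\end{equation}
For fixed $w$, the graph of $\Psi(w,\cdot)$ has degree at most $2^N$. Thus
$I_0\le2^N$ by Lemma~\ref{lem:mass}. Fix $1\le j\le N$.

\paragraph{A quadric that preserves the Gaussian law.}
Let $Z$ be a real standard Gaussian $p\times(j+2)$ matrix, and set
\[
 \mathcal Q=\{u=(u_0,u')\in\C\times\C^{j+1}:\ u_0=\mathrm i\beta,\ u^Tu=1\}.
\]
This is a smooth quadric of dimension $j$. Write $u=u_R+\mathrm iu_I$ and
$\eta(u)=\norm{\operatorname{Im}u'}$. Then
\[
 u_R\perp u_I,\qquad \norm{u_I}^2=\beta^2+\eta(u)^2,\qquad
 \norm{u_R}^2=1+\norm{u_I}^2.
\]
Hence $Zu$ has the law of $d+\sqrt s\,\zeta$ with $s=2(\beta^2+\eta(u)^2)$.
Let the columns of $O_u$ be an orthonormal basis of the tangent space
$T_u\mathcal Q$, and put $W=ZO_u$.

\paragraph{The degree of a slice.}
Fix $Z$ and $\delta>0$. Consider the smooth variety
\[
 \Gamma_\delta=\{(\delta u',y,z):u\in\mathcal Q,\ z=\Psi(Zu,y)\}
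\]
of dimension $j+q$. Let $z'$ consist of the first $N-j$ coordinates of $z$.
On a generic affine subspace of codimension $j+q$, all coordinates are
affine functions of $(u',z')\in\C^{j+1}\times\C^{N-j}$. In these variables,
$\Gamma_\delta$ is given by one equation of degrees $(2,0)$ and $N$
equations of degrees at most $(k+2,2)$. So $\deg\Gamma_\delta\le\Delta_j$.

Parametrize $\Gamma_\delta$ by $(u,y)$. Discarding the component
$\delta u'$ can only decrease the Jacobian. What remains is
\[
 \det\begin{pmatrix}W^*X^*XW&W^*X^*V\\V^*XW&I+V^*V\end{pmatrix}
 =\det(I+VV^*)\det(W^*KW).
\]
Apply Lemma~\ref{lem:mass} at $x=0$ and let $\delta\downarrow0$. Monotone
convergence gives
\begin{equation}\label{eq:slicedegree}
 \pi^{-j}\int_{\mathcal Q}\int_{\C^q}\omega\det(W^*KW)\,dy\,du\le\Delta_j,
\end{equation}
where $\omega$ and $K$ are evaluated at $(Zu,y)$.

\paragraph{Independent tangent directions.}
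Fix $u$ with $\eta(u)\le2\beta$. Let $\mathcal E$ be the complexification of
$\{u_R,u_I\}^\perp\subset\R^{j+2}$. The space
$\mathcal U=\{h\in\C^{j+2}:u^Th=0\}$ contains both $\mathcal E$ and
$T_u\mathcal Q=\{h\in\mathcal U:h_0=0\}$ as hyperplanes. With hats denoting
unit vectors, a unit normal to $\mathcal E$ in $\mathcal U$ is
\[
 \nu=\frac{\norm{u_R}\hat u_I-\mathrm i\norm{u_I}\hat u_R}
 {(\norm{u_R}^2+\norm{u_I}^2)^{1/2}},\qquad
 |\nu_0|^2\ge\frac{\beta^2}{2\norm{u_I}^2}\ge\frac1{10}.
\]
A unit normal $\nu'$ to $T_u\mathcal Q$ is obtained by projecting the zeroth
coordinate vector onto $\mathcal U$ and normalizing. Thus
$|\nu^*\nu'|\ge|\nu_0|$. Let $\Theta$ be the matrix of the orthogonal
projection $T_u\mathcal Q\to\mathcal E$, in the basis $O_u$ and a real
orthonormal basis of $\mathcal E$. Then
$|\det\Theta|^2=|\nu^*\nu'|^2\ge1/10$.

We can therefore write $W=(W_0+Z')\Theta$. Here $W_0$ is determined by $Zu$,
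and $Z'$ is a real standard Gaussian $p\times j$ matrix independent of $Zu$.
The determinant of $(W_0+Z')^*K(W_0+Z')$ is the squared norm of the exterior
product of the columns of $K^{1/2}(W_0+Z')$. Condition on $Zu$ and expand
this product. The term using every column of $Z'$ is orthogonal in $L^2$ to
the others, because those columns are independent and centered. Its mean
squared norm is $\E\det(Z'^TKZ')=j!\,e_j(K)$. Hence, for fixed $y$,
\begin{equation}\label{eq:fresh}
 \E[\det(W^*KW)\mid Zu]\ge\frac{j!}{10}\,e_j(K).
\end{equation}

\paragraph{The volume of the quadric.}
Each point of $\mathcal Q$ has a unique representation
$u'=ae+\mathrm ix$ with $e\in S^j$, $x\in e^\perp\subset\R^{j+1}$, and
$a=(1+\beta^2+\norm x^2)^{1/2}$. Here $\eta(u)=\norm x$. Move $e$ in a
direction $h\perp e$, transporting $x$ in parallel, and also move $x$ in a
direction $h'\perp e$. The resulting change of $u'$ has component
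$ah+\mathrm ih'$ orthogonal to $e$. Since $a\ge1$, the volume element $du$
is at least $de\,dx$. Also $|S^j||S^{j-1}|=2(2\pi)^j/(j-1)!$.

Take expectations in~\eqref{eq:slicedegree}, keep only
$\beta\le\eta(u)\le2\beta$, and use~\eqref{eq:fresh}:
\[
 \Delta_j\ge\frac{j!}{10\pi^j}\cdot\frac{2(2\pi)^j}{(j-1)!}
 \int_\beta^{2\beta}I_j(\eta)\eta^{j-1}d\eta
 \ge\frac{(2\beta)^j}5\,\E I_j(\eta).
\]
This is~\eqref{eq:Ij}.
\end{proof}

\subsection{A determinant exchange}
In the next lemma the matrix $A$ occurs twice. Enlarging one occurrence
compensates for shrinking the other.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $A,B\in\C^{m\times p}$, $U\in\C^{2m\times n}$, and $\alpha,T\ge1$. Set
\[
 X=\begin{pmatrix}\alpha A\\B\end{pmatrix},\qquad
 V=\begin{pmatrix}0\\A\end{pmatrix},\qquad
 \Lambda=\begin{pmatrix}I_m&0\\0&T^{-1}I_m\end{pmatrix}.
\]
Then
\[
 \det(I+XX^*+VV^*+UU^*)
 \le T^{4n}\det\bigl(I+\Lambda(T^4XX^*+VV^*+UU^*)\Lambda\bigr).
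\]
\end{lemma}

\begin{proof}
We first prove the inequality for $U=0$, without the factor $T^{4n}$. For
$x,y,z\ge0$, let $f(x,y,z)=\det(I+MM^*)$, where
$M=\left(\begin{smallmatrix}xA&0\\yB&zA\end{smallmatrix}\right)$. We need
$f(\alpha,1,1)\le f(T^2\alpha,T,1/T)$. The function $f$ is the sum of the
squared moduli of all minors of $M$, so it is nondecreasing in $x$. It is
enough to show $f(\alpha,1,1)\le f(T\alpha,T,1/T)$.

A Schur complement gives
\[
 f(x,y,z)=\det(I+x^2AA^*)
 \det\bigl(I+y^2B(I+x^2A^*A)^{-1}B^*+z^2AA^*\bigr).
\]
Put $W=I+B(I+\alpha^2A^*A)^{-1}B^*$. Since
$T^2(I+T^2\alpha^2A^*A)^{-1}\succeq(I+\alpha^2A^*A)^{-1}$,
\[
 \frac{f(T\alpha,T,1/T)}{f(\alpha,1,1)}\ge
 \frac{\det(I+T^2\alpha^2AA^*)}{\det(I+\alpha^2AA^*)}\cdot
 \frac{\det(W+T^{-2}AA^*)}{\det(W+AA^*)}.
\]
Let $a_i$ be the ordered eigenvalues of $AA^*$. Those of
$W^{-1/2}AA^*W^{-1/2}$ are no larger, because $W\succeq I$. The function
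$(1+T^2a)/(1+a)$ is nondecreasing, and $(1+T^{-2}a)/(1+a)$ is nonincreasing.
The last display is therefore at least
\[
 \prod_i\frac{(1+T^2a_i)(1+T^{-2}a_i)}{(1+a_i)^2}\ge1.
\]

Now put $N_0=I+XX^*+VV^*$ and $N_1=\Lambda^{-2}+T^4XX^*+VV^*$. We have shown
$\det N_0\le\det(\Lambda N_1\Lambda)$. Also $N_1\preceq T^4N_0$. Thus
\begin{align*}
 \det(N_0+UU^*)&=\det N_0\,\det(I_n+U^*N_0^{-1}U)\\
 &\le T^{4n}\det(\Lambda N_1\Lambda)\det(I_n+U^*N_1^{-1}U)
 =T^{4n}\det\bigl(\Lambda(N_1+UU^*)\Lambda\bigr).\qedhere
\end{align*}
\end{proof}

\subsection{Approximate zeros with a large Jacobian}
From now on, fix
\begin{equation}\label{eq:constants}
 T=90e^5,\qquad \beta=\frac1{5T^4(k+2)}.
\end{equation}
The events below are semialgebraic and hence measurable.

\begin{proposition}\label{prop:rare}
Let $F_1,\dots,F_n:\R^p\to\R^m$ be polynomial maps of degree at most $k$,
with $m\ge4n\ge4$. Write $F_\mu=\sum_a\mu_aF_a$. Let $\mathcal B$ be the
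event that, for some $\mu\in\R^n$ and $\theta\in\R^p$, the matrix
$DF_\mu(\theta)$ is onto and
\[
 \norm{\theta-d}^2+\norm{F_\mu(\theta)}^2\le4\beta^2m,\qquad
 \norm{DF_\mu(\theta)^\dagger}_F^2\le m/T^2.
\]
Then $\Prob(\mathcal B)\le e^{-2m}$.
\end{proposition}

\begin{proof}
We may add the condition $\norm\mu\le1$. Indeed, the restricted bound for
the maps $LF_a$ gives the full bound as $L\to\infty$.

\paragraph{The complex graph.}
Let $q=p+n$ and $y=(v,\mu)\in\C^p\times\C^n$. Define
\[
 \Phi(w,y)=(\Phi_1,\Phi_2)=\left(\frac{F_\mu(w)}{2\beta},\ DF_\mu(w)v\right)
 \in\C^{2m},\qquad \Psi=(\Phi_1,\Phi_2/T).
\]
Both maps have degree at most $k$ in $w$ and at most two in $y$. Fix
$s\in[4\beta^2,10\beta^2]$ and let
\[
 \Gamma=\{(w/\sqrt s,\,y,\,\Phi_1,\,\Phi_2):w\in\C^p,\ y\in\C^q\},\qquad
 x=(d/\sqrt s,\,0,\,0,\,\xi),
\]
where $\xi\in\C^m$. Lemma~\ref{lem:mass} gives
\begin{equation}\label{eq:lelong}
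 e^{-\dist(x,\Gamma)^2}\le\E_\zeta\int_{\C^q}\pi^{-q}
 e^{-\norm y^2-\norm{\Phi_1}^2-\norm{\Phi_2-\xi}^2}\mathcal J\,dy.
\end{equation}
Here $w=d+\sqrt s\,\zeta$ and
$\mathcal J=\det(I+sD_w\Phi D_w\Phi^*+D_y\Phi D_y\Phi^*)$.

\paragraph{Averaging the target.}
Let $\xi$ be $\sqrt{T^2-1}$ times an independent standard complex Gaussian.
For $d\in\mathcal B$, fix a witness $(\mu,\theta)$ and take
$v=DF_\mu(\theta)^\dagger\xi$. The corresponding point of $\Gamma$ shows that
\[
 \dist(x,\Gamma)^2\le m+1+\norm v^2,\qquad \E_\xi\norm v^2\le m.
\]
By Jensen's inequality, the left side of~\eqref{eq:lelong} has mean at least
$e^{-3m}$ over $\xi$. On the right,
$\E_\xi e^{-\norm{\Phi_2-\xi}^2}=T^{-2m}e^{-\norm{\Phi_2}^2/T^2}$.
Averaging also over $d$ yields
\begin{equation}\label{eq:averaged}
 e^{-3m}\Prob(\mathcal B)\le T^{-2m}\,\E_{d,\zeta}\int_{\C^q}\pi^{-q}
 e^{-\norm y^2-\norm\Psi^2}\mathcal J\,dy.
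\end{equation}

\paragraph{Matching the Jacobian to the weight.}
With $A=DF_\mu(w)$ and $\alpha=\sqrt s/(2\beta)\ge1$, the derivatives have
the form
\[
 \sqrt s\,D_w\Phi=\begin{pmatrix}\alpha A\\B\end{pmatrix},\qquad
 D_v\Phi=\begin{pmatrix}0\\A\end{pmatrix},\qquad D_\mu\Phi=U.
\]
Put $\kappa=10T^4\beta^2\ge T^4s$. Since $\Psi=\Lambda\Phi$ and $4n\le m$,
Lemma~\ref{lem:exchange} gives
\[
 \mathcal J\le T^m\det(I+\kappa D_w\Psi D_w\Psi^*+D_y\Psi D_y\Psi^*).
\]
Insert this in~\eqref{eq:averaged}, and average over $s$ as in
Lemma~\ref{lem:slice}. The map $\Psi$ does not depend on $s$. We have $N=2m$
and $\kappa(k+2)/(2\beta)=1$, so
\[
 \Prob(\mathcal B)\le10\,(9e^3/T)^m\le e^{-2m}.\qedhere
\]
\end{proof}

\subsection{Reduction to few outputs}
\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
For $m\ge4n$, let $\mathcal B_m$ be the event that some $F\in\mathcal F$ and
$\theta$ satisfy
\[
 \norm{\theta-d}^2\le2\beta^2m,\qquad
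 \sum_{i>3m}\sigma_i(DF(\theta))^2>\frac{24T^2}{\beta^2}\norm{F(\theta)}^2.
\]
Fix $d\in\mathcal B_m$ and a witness. Rescale $F$ so that the sum equals
$12T^2$. Then $\norm{F(\theta)}^2<\beta^2/2$. Put $A=DF(\theta)$, and let
$\Omega$ be an independent real standard Gaussian $m\times p'$ matrix. By
Markov's inequality, $\norm{\Omega F(\theta)}^2\le2\beta^2m$ with
probability at least $3/4$.

Next, $\Omega AA^T\Omega^T=\sum_i\sigma_i(A)^2g_ig_i^T$ with independent
standard Gaussian vectors $g_i\in\R^m$. Split the indices into consecutive
blocks of length $3m$, and put $c_l=\sigma_{3ml}(A)^2$. Then
\[
 \Omega AA^T\Omega^T\succeq\sum_{l:\,c_l>0}c_lW_l,\qquad
 \sum_{l\ge1}c_l\ge\frac1{3m}\sum_{i>3m}\sigma_i(A)^2=\frac{4T^2}m.
\]
Each $W_l$ is an $m\times m$ Wishart matrix with $3m$ degrees of freedom, so
$\E\tr W_l^{-1}=m/(2m-1)\le1$. Convexity of $W\mapsto\tr W^{-1}$ gives
\[
 \E\tr(\Omega AA^T\Omega^T)^{-1}\le\Bigl(\sum_lc_l\Bigr)^{-1}\le\frac m{4T^2}.
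\]
Thus $\Omega A$ is onto and $\norm{(\Omega A)^\dagger}_F^2\le m/T^2$ with
probability at least $3/4$.

For each $d\in\mathcal B_m$, the event of Proposition~\ref{prop:rare}
therefore holds for the space $\Omega\mathcal F$ with probability at least
$1/2$ over $\Omega$. For each fixed $\Omega$, it has probability at most
$e^{-2m}$ over $d$. Fubini's theorem gives $\Prob(\mathcal B_m)\le2e^{-2m}$.

The sum of these bounds over $m\ge\max\{4n,t\}$ is at most $e^{-t}$. Suppose
that none of the corresponding events occurs, and let $m$ be as in the
theorem. For a large enough absolute constant $C$, the integer
$m'=\lfloor m/3\rfloor$ satisfies $m'\ge\max\{4n,t\}$ and
$\norm{\theta-d}^2\le2\beta^2m'$, because $1/\beta\le15T^4k$. The failure of
$\mathcal B_{m'}$ now gives~\eqref{eq:bernstein}.
\end{proof}

\section{Proof of sharpness}\label{app:sharp}
We prove the three parts of Proposition~\ref{prop:sharp}.

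\paragraph{Cost and gradient.}
Here $E=2rI$. A global minimizer has the form $z_\lambda=a\,d/\norm d$ with
$a\ge0$. Comparison with the exact fit gives $Q\le\lambda R^2/2$. Hence
$a\to\sqrt Y$ and $2Q/\lambda\to R^2$. Stationarity gives
$2r/\lambda=-(a-\norm d)/a\to-R/\sqrt Y$. The matrix $P$ equals $\lambda I$
on $d^\perp$ and has eigenvalue $4a^2+\lambda$ along $d$. This gives the
limit of $\cD(z_\lambda)$.

At $x_\lambda=\sqrt{Y-\lambda}\,d/\norm d$, the residual is $-\lambda$. On
$d^\perp$ we have $H=-\lambda I$, and the relative error is two. Also
$b/\lambda=-2x_\lambda+(x_\lambda-d)$. The remaining limits follow.

\paragraph{Degree.}
Gaussian quantization~\cite[Theorem 6.2]{gl} provides a set
$\mathcal Z\subset\R$ of at most $k/2$ points with
$\E\dist(d_1,\mathcal Z)^2\le C_0/k^2$. Let $q$ be the monic polynomial with
simple zeros at $\mathcal Z$. For large $L$, set
\[
 G(\theta)=\theta_p+L\sum_{i<p}q(\theta_i)^2,\qquad Y=-1.
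\]
With probability at least $1/6$, both $0\le d_p\le1$ and
$\sum_{i<p}\dist(d_i,\mathcal Z)^2\le2C_0p/k^2$. Round the first $p-1$
coordinates of $d$ to $\mathcal Z$ and set the last to $-1$. This exact fit
has $2Q/\lambda\le R^2$, where $R^2=4+2C_0p/k^2\le Cp/k^2$.

At a global minimizer, put $\mu=r/\lambda$. Stationarity in the last
coordinate gives $\mu=d_p-\theta_p$. So $|\mu|\le R$ and
\[
 (1+\lambda)\mu=1+d_p+L\sum_{i<p}q(\theta_i)^2.
\]
It follows that $\mu\ge1/2$ and $q(\theta_i)^2\le2R/L$. For $L$ large in
terms of $p$ and $q$, each $\theta_i$ with $i<p$ is close to a simple zero,
and $L(q^2)''(\theta_i)\ge2$. Then $h^TEh\ge\lambda\norm h^2=h^TPh$ whenever
$h_p=0$ and $Jh=0$. These vectors form a space of dimension at least $p-2$.
Thus $\rho_{p-2}\ge1$.

\paragraph{Outputs.}
Take $p=n-1$ and $G(\theta)=(\theta,\norm\theta^2)$. Let $r=L(-2d,1)$ and
$Y=G(d)-r$. At $\theta=d$ we have $J^Tr=0$ and $E=2LI$, while $P$ does not
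depend on $L$. For large $L$, every $\rho_i$ exceeds one.\qed

\section{Proof for analytic networks}\label{app:networks}
\paragraph{Transfer from a polynomial map.}
Put $\delta=\sqrt\lambda/(np)$. Fix a polynomial map $\widetilde G$ of degree
at most $k$, and suppose that the event of Theorem~\ref{thm:bernstein} holds
for the span of the $\nabla\widetilde G_i$. Let $\theta$ be stationary for
$G$, with $Q\le\lambda R^2/2$. Assume that all first and second partial
derivatives of $G-\widetilde G$ at $\theta$ have modulus at most $\delta$.

The vector $\mu=r/\lambda$ has norm at most $R/\sqrt\lambda$. Hence the
gradient and Hessian of $\mu^T(G-\widetilde G)$ at $\theta$ have Euclidean
and Frobenius norm at most $R$. Also $\norm{J^T\mu}=\norm{\theta-d}\le R$.
Inequalities~\eqref{eq:soft}, \eqref{eq:Dsoft}, and~\eqref{eq:softbernstein}
give
\begin{equation}\label{eq:transfer}
 \cD(\theta)\le2\soft\bigl(\nabla^2(\mu^T\widetilde G)(\theta)\bigr)+2R^2
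 \le C(n+t+k^2R^2).
\end{equation}

\paragraph{Approximating the activation.}
Let $K\ge1$, $x\in\R$, and $0<\delta'\le1$. The Bernstein ellipse of
$[x-K,x+K]$ with parameter $1+1/K$ lies in the strip of analyticity. The
$l$th Chebyshev coefficient of $\varphi$ on this interval is therefore at
most $C(K+|x|)(1+1/K)^{-l}$~\cite[Theorem 8.1]{trefethen}. The first two
derivatives of the $l$th Chebyshev polynomial are at most $l^4$ on $[-1,1]$.
Truncation gives a polynomial of degree at most
\begin{equation}\label{eq:degree}
 CK\log\bigl(2K(1+|x|)/\delta'\bigr)
\end{equation}
that approximates $\varphi$ and its first two derivatives within $\delta'$
on the interval.

\paragraph{Two layers.}
Let $L=\log(2npR/\lambda)$. For a parameter vector $h$, let $h_j$ be the
block corresponding to $w_j$, and define
\[
 \norm h_*=\max\Bigl\{\norm h_\infty,\ \max_{i,j}|h_j^Tx_i|\Bigr\}\le\norm h.
\]
Gaussian tail bounds give $\E\norm d_*\le C\sqrt L$. They also give
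$\norm d_*\le C\sqrt L$ with probability at least $1-1/(2p)$. The dual
Sudakov inequality~\cite[Section 3.3]{lt} says that the Euclidean ball of
radius $R$ has a $1$-net $\mathcal N$ for $\norm\cdot_*$ with
\[
 \log|\mathcal N|\le CR^2(\E\norm d_*)^2\le CR^2L.
\]
Put $K=C\sqrt L+1$. On the event above, every $\theta$ with
$\norm{\theta-d}\le R$ has $\norm{\theta-h}_*\le K$ for some
$h\in\mathcal N$. In particular, $|a_j|\le R+K$.

For each $h\in\mathcal N$, replace $\varphi$ in the term $(i,j)$ by its
approximation on the interval of radius $K$ around $h_j^Tx_i$. Use accuracy
$\delta'=\delta/(R+K)$. The resulting map $\widetilde G_h$ does not depend on
$d$. By~\eqref{eq:degree}, its degree is at most $CL^{3/2}$. It meets the
transfer condition at every $\theta$ with $\norm{\theta-h}_*\le K$. Apply
Theorem~\ref{thm:bernstein} to each of these maps with
$t=\log(2p|\mathcal N|)$. A union bound and~\eqref{eq:transfer} prove part 1.

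\paragraph{Circuits.}
Replace every activation by one approximation of accuracy $\delta'$ on
$[-K-1,K+1]$. By Cauchy's estimate, the first three derivatives of $\varphi$
are at most $CS$ there. Consider a point satisfying the stated bounds, and
apply the sum, product, and chain rules one level at a time. Each node value
and each partial derivative of order at most two is bounded by $S^C$, and
the replacement changes it by at most $S^C\delta'$. Here $C$ depends on
$\varphi$ and the depth. The induction is valid when $S^C\delta'\le1$,
because the new activation inputs then stay in $[-K-1,K+1]$.

Choose $\delta'=\delta S^{-C}$. The resulting polynomial map meets the
transfer condition. By~\eqref{eq:degree}, its degree is at most
$C(K\log(S/\lambda))^\nu$. Part 2 follows from~\eqref{eq:transfer}.\qed

\end{document}
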